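# When Exact Formulations Need Transcendental Cones: Polytopes, Logit and Probit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logit-based share-of-choice product design problem has small exact formulations both with and without the exponential cone. This suggests that, in a finite problem, a transcendental cone can always be traded for algebraic ones. We show that this fails even for polytopes. Take any closed convex cone that has a planar section with a transcendental analytic boundary arc, such as the exponential cone. We construct $n$-dimensional polytopes that are described by one copy of this cone and $4n+3$ linear inequalities, but need $2^n$ real coefficients in every exact formulation by polynomial constraints, convex or not, with any number of integer variables. Their semidefinite and copositive lifts therefore have exponential size. For the exponential cone we also give explicit examples with rational data, and examples with rational vertices of very large bit length. We then turn to product design with distinct product utilities and a generic intercept. The logit log-share, consumer surplus and price-optimized profit have linear-size exponential cone formulations, but reproducing their values exactly with second order, semidefinite and power cones takes exponential size. For the probit share, exponential size is needed even if exponential cones are allowed. All of the lower bounds concern exact representation only.

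## 1. Introduction

Suppose that a modeler has written an exact formulation of a discrete optimization problem using the exponential cone. Could the same problem have been formulated, at a comparable size, without that cone?

This question arises in the work of Akchen and Mišić (2021) on choosing the binary attributes of a product for customers who follow a logit model. They give three exact mixed-integer exponential cone formulations of the market share. They then find, unexpectedly, that second order cones also suffice. The function $e^u$ has no semialgebraic description, but it only has to be evaluated at finitely many products.

There are reasons to expect this in general. The convex hull of a finite problem is a polytope, so it has no curved boundary to reproduce. The exponential cone has very accurate semidefinite approximations of small size. Algebraic cones can also be very expressive: every 0/1 polytope whose vertices are recognized by a small circuit has a small completely positive lift (Fiorini et al. 2015).

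In this paper we show that the expectation is false, and that the logit share is a special case. Our contributions are as follows.

1. **Every transcendental cone gives exponential savings on polytopes.** One copy of a cone with a transcendental analytic boundary arc can replace $2^n$ coefficients of any algebraic formulation (Theorem 1). The competing formulation may be nonconvex and may use integer variables. To our knowledge, no polytopes were previously known whose exponential cone lifts are superpolynomially smaller than their semidefinite lifts.
2. **The gap persists for rational data.** We give an explicit family with a rational formulation. We also give a family with rational vertices, at the cost of very long numbers (Theorem 2).
3. **Exact conic product design depends on the objective and the choice model.** The logit share needs only linear constraints. For distinct product utilities and a generic intercept, three other standard logit objectives have small exact formulations with the exponential cone, but not with the other standard cones combined. The probit share has no small exact formulation even with all of them (Theorem 3). Both separations also hold for polytopes (Theorem 4).

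Section 2 reviews related work. Section 3 defines the model and states the theorems. Section 4 presents the small formulations, and Section 5 concludes. The remaining proofs are in the electronic companion, which follows the references.

## 2. Literature Review

Our work draws on three streams of research.

**Exact product design.** Akchen and Mišić (2021) formulate the logit share exactly, using the representative agent model and perspective functions. They also formulate the weighted log-share, which underlies their geometric mean heuristic. Other response functions can be handled by piecewise linear approximation (Huchette and Vielma 2023). We ask when an exact formulation of small size exists.

**Lifts of polytopes.** The theory of lifts was developed by Yannakakis (1991) and extended to general cones by Gouveia et al. (2013); see Fawzi et al. (2022) for a survey. Fawzi et al. (2016) obtain a nearly quadratic gap between linear and semidefinite lifts. Black et al. (2026) show that Minkowski differences of linear lifts can be exponentially smaller than linear lifts. In those results the weaker class is linear programming. In Theorem 1 it is the class of all algebraic formulations.

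Exponential cones can represent second order cones (Chandrasekaran and Shah 2017), but not the $3\times3$ semidefinite cone (Saunderson 2020). Fawzi et al. (2019) give small semidefinite approximations of the logarithm.

We borrow the use of transcendence degree from Fiorini et al. (2012) and Gouveia et al. (2015), who apply it to generic polytopes. What is new here is that a polytope with exponentially many algebraically independent coordinates can have a small lift over a fixed cone.

**Differential algebra.** Our bounds against power and exponential cones use differential forms in the manner of Ax (1971) and Rosenlicht (1976). Derivations that respect the exponential function were used in related ways by Kirby (2010) and Bays et al. (2010). That the error function cannot be defined implicitly by elementary functions goes back to Risch (1976); see also Jaoui and Kirby (2025). We need the independence of exponentially many translates of this function. We prove it directly and connect it to conic formulations through convex duality.

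## 3. Model

### 3.1. Problem definition

The exponential cone and the power cone with real exponent $\alpha>1$ are

$$\mathcal K_{\exp}=\mathrm{cl}\{(r,s,t): s>0,\ r\ge s\,e^{t/s}\},\qquad \mathcal K_\alpha=\mathrm{cl}\{(r,s,t): s>0,\ r\ge s\,|t/s|^\alpha\}.$$

A set is *semialgebraic over* a field $F\subseteq\mathbb R$ if it is a finite Boolean combination of polynomial inequalities with coefficients in $F$.

A *formulation* has finitely many real and integer variables, constraints $A\mathbf x-\mathbf b\in \mathcal K_1\times\dots\times\mathcal K_p$, and possibly an affine objective to be maximized. We distinguish three classes.

- In an *algebraic formulation*, each $\mathcal K_i$ is any set semialgebraic over $\mathbb Q$, convex or not. This covers linear, second order, semidefinite, completely positive and copositive constraints. It also covers all polynomial constraints, because the coefficients of a polynomial can be passed as arguments.
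- In a *power formulation*, each $\mathcal K_i$ is a convex set semialgebraic over $\mathbb Q$, or a power cone.
- An *exponential formulation* may use $\mathcal K_{\exp}$ in addition to everything allowed in a power formulation.

The *coefficients* are the entries of $A$, $\mathbf b$ and the objective, together with the exponents of the power cones. They may be arbitrary real numbers that depend on the instance in any way. Our lower bounds on coefficients count only the distinct irrational ones.

A formulation *describes* $P\subseteq\mathbb R^n$ if $P$ is the projection of its feasible set onto the first $n$ variables. A *matrix lift of order $r$* writes $P$ as an affine image of an affine section of the cone of $r\times r$ semidefinite, completely positive or copositive matrices. Put $m=r(r+1)/2$. If $P$ is full-dimensional, then $n\le m$. Such a lift is then an algebraic formulation with at most $2m(m+1)$ irrational coefficients.

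For product design, let $\mathcal A\subseteq\{0,1\}^n$ be the set of feasible products. Customer type $k\in\{1,\dots,K\}$ has weight $\lambda_k\ge0$ and utility $u_k(\mathbf a)=\beta_{k,0}+\sum_i\beta_{k,i}a_i$. For a response function $\psi$, the objective is

$$f_\psi(\mathbf a)=\sum_{k=1}^K\lambda_k\,\psi(u_k(\mathbf a)).$$

We consider five response functions.

| Objective | $\psi(u)$ |
|---|---|
| Logit share | $\sigma(u)=e^u/(1+e^u)$ |
| Log-share | $\log\sigma(u)$ |
| Consumer surplus | $\log(1+e^u)$ |
| Profit, with each type quoted its own optimal price | $\max_p\, p\,\sigma(u-p)$ |
| Probit share | $\Phi(u)$, the standard normal distribution function |

The first-order condition shows that the profit satisfies $\psi e^{\psi}=e^{u-1}$.

A formulation *computes* $f_\psi$ if, for each $\mathbf a\in\mathcal A$, fixing the first $n$ variables at $\mathbf a$ leaves a problem whose maximum is attained and equals $f_\psi(\mathbf a)$. The formulations of Akchen and Mišić are exact in this sense.

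### 3.2. Complexity

Call a closed convex cone $\mathcal K$ *transcendental* if there are vectors $\mathbf k_0,\mathbf k_1,\mathbf k_2$, a number $\rho>0$, and a convex, real-analytic, non-algebraic function $g$ with $g(0)=0$, such that

$$\mathbf k_0+t\,\mathbf k_1+y\,\mathbf k_2\in\mathcal K\iff y\ge g(t)\qquad\text{for } |t|,|y|\le\rho .$$

The exponential cone is transcendental, with $g(t)=e^t-1$. So is $\mathcal K_\alpha$ for irrational $\alpha$, with $g(t)=(1+t)^\alpha-1$. Throughout, $n\ge2$.

**Theorem 1.** *Let $\mathcal K$ be a transcendental cone. For every $n$ there is an $n$-dimensional polytope $P$ with the following properties.*

*(a) $P$ is described by one copy of $\mathcal K$, $4n+3$ linear inequalities, and linear equations, in $O(n)$ continuous variables.*

*(b) Every algebraic formulation describing $P$ has at least $2^n$ irrational coefficients. In particular, every matrix lift of $P$ has order $\Omega(2^{n/4})$.*

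The bound $2^n$ is attained by listing the vertices of $P$. Some hypothesis of transcendence is necessary, because a cone that is semialgebraic over $\mathbb R$ can be used in an algebraic formulation at the cost of a constant number of coefficients.

We prove the theorem by deforming a cube along a curved surface and hiding everything except its corners inside a polytope. The curved constraint is then evaluated at $2^n$ points, but no curvature is visible in the projection. This construction has two generic real parameters. For the exponential cone they can be removed.

**Theorem 2.** *For every $n$ there are $n$-dimensional polytopes $P'$ and $P''$, each described in $O(n)$ continuous variables with rational coefficients, as follows.*

*(a) $P'$ is explicit. Its formulation has one exponential cone, one three-dimensional second order cone and $4n+1$ linear inequalities. Every algebraic formulation describing $P'$ has $\Omega(2^n)$ irrational coefficients.*

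*(b) $P''$ has rational vertices. Its formulation has two exponential cones and $4n+1$ linear inequalities. Every matrix lift of $P''$ has order $\Omega((2^n/n)^{1/4})$.*

In part (b), one coefficient is a very large integer whose bit length we do not bound. The usual definition of the size of a lift does not count bit length either.

Our third result returns to product design.

**Theorem 3.** *Fix $\mathcal A$, the weights with $\lambda_1>0$, and all utility parameters except $\beta_{1,0}$. Let $N$ be the number of distinct values of $\sum_i\beta_{1,i}a_i$ on $\mathcal A$. For all but countably many $\beta_{1,0}$, the following hold.*

*(a) If $\psi$ is the log-share, the consumer surplus or the profit, every power formulation computing $f_\psi$ has at least $N/2-1$ irrational coefficients.*

*(b) If $\psi=\Phi$, every exponential formulation computing $f_\psi$ has at least $N$ irrational coefficients.*

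If $\mathcal A=\{0,1\}^n$, then $N=2^n$ for almost all partworths, and for example for $\beta_{1,i}=2^{-i}$. In contrast, Section 4.2 gives exponential formulations of size $O(nK)$ for the objectives in (a). For a single probit customer type, (b) says that no exponential formulation uses fewer irrational numbers than a table of all purchase probabilities.

The same arguments apply to polytopes. Define the *probit cone* as $\mathrm{cl}\{(r,s,t):s>0,\ t\le0,\ r\ge s\Phi(t/s)\}$. It is convex because $\Phi$ is convex on $(-\infty,0]$.

**Theorem 4.** *For every $n$ there are $n$-dimensional polytopes $Q$ and $Q'$, each described in $O(n)$ continuous variables with real coefficients, as follows.*

*(a) $Q$ is described by two exponential cones and $4n+2$ linear inequalities. Every power formulation describing it has at least $2^{n-1}-1$ irrational coefficients.*

*(b) $Q'$ is described by one probit cone and $4n+1$ linear inequalities. Every exponential formulation describing it has at least $2^n$ irrational coefficients.*

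## 4. Conic Formulations

### 4.1. Formulation S

Call a function $h:[-1,1]^n\to[0,\tfrac12)$ *admissible* if it is convex and $|h(\mathbf x)-h(\mathbf x')|\le\frac12\|\mathbf x-\mathbf x'\|_1$. Define

$$P_h=\mathrm{conv}\Big(\{\pm\mathbf e_1,\dots,\pm\mathbf e_n\}\cup\Big\{\frac{\mathbf v}{n-\frac12+h(\mathbf v)}:\mathbf v\in\{-1,1\}^n\Big\}\Big).$$

This is a cross-polytope with a low pyramid stacked on each facet. Comparing the generating points gives

$$\max_{\mathbf x\in P_h}\mathbf v^\top\mathbf x=\frac{n}{n-\frac12+h(\mathbf v)}\qquad\text{for }\mathbf v\in\{-1,1\}^n. \tag{1}$$

Now consider the following system, in which $s\,h(\mathbf z/s)$ is read as $0$ when $s=0$:

$$\begin{aligned}
\textsf{S}:\qquad &\mathbf x=\mathbf y+\mathbf z,\\
&-\bar y_i\le y_i\le\bar y_i,\qquad -s\le z_i\le s,\qquad i=1,\dots,n,\\
&\textstyle\sum_i\bar y_i+(n-\frac12)s+r\le1,\\
&r\ge s\,h(\mathbf z/s).
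\end{aligned}$$

It has $4n+1$ linear inequalities and one perspective constraint.

**Proposition 1.** *If $h$ is admissible, the projection of* S *onto $\mathbf x$ is $P_h$.*

To specify our choices of $h$, put $N=2^n$ and $\ell(\mathbf x)=\sum_i2^{i-2}(1+x_i)$. The function $\ell$ maps $\{-1,1\}^n$ bijectively onto $\{0,\dots,N-1\}$, and its slopes are at most $N/4$. The quantity $L=s\,\ell(\mathbf z/s)$ is linear in $(s,\mathbf z)$. In each case below, the least $r$ allowed by the stated constraints is $s\,h(\mathbf z/s)$. These constraints can therefore replace the last line of S.

**For Theorem 1.** Take $\zeta\in(N,N+1)$ and $\varepsilon>0$, and let

$$h=\tfrac14+(\zeta-\ell)\,g\big(\varepsilon/(\zeta-\ell)\big).$$

As a perspective of $g$, this is convex. With $t=\varepsilon/(\zeta-\ell)\in(0,\varepsilon)$, we have $|h-\frac14|=\varepsilon|g(t)/t|$ and $|\partial h/\partial x_i|\le\frac N4|g(t)-tg'(t)|$. Hence there is $\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$, the function $h$ is admissible and $|t|,|g(t)|<\rho$. The constraints are

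$$r=s/4+r',\qquad(\zeta s-L)\mathbf k_0+\varepsilon s\,\mathbf k_1+r'\mathbf k_2\in\mathcal K,\qquad|r'|\le\rho(\zeta s-L).$$

**For Theorem 2(a).** Let $h=\exp(-\sqrt{1+\ell/N})$. The constraints are

$$(r,s,-q)\in\mathcal K_{\exp},\qquad q^2\le s(s+L/N).$$

**For Theorem 2(b).** Let $h=\big((N+\ell)/(4N)\big)^\alpha$ for an integer $\alpha\ge2$. With $q=(s+L/N)/4$, the constraints are

$$(r,q,(\alpha-1)\tau)\in\mathcal K_{\exp},\qquad(s,q,-\tau)\in\mathcal K_{\exp}.$$

**For Theorem 4.** Let $h=\psi(b+\ell/N)$ with $b\in[-4,-3]$, and put $t=bs+L/N$. For the consumer surplus, the constraints are

$$(q_1,s,-r)\in\mathcal K_{\exp},\qquad(q_2,s,t-r)\in\mathcal K_{\exp},\qquad q_1+q_2\le s.$$

For $\psi=\Phi$, we require $(r,s,t)$ to lie in the probit cone.

In the last three constructions, $h$ is convex, takes values in $(0,\frac12)$, and has partial derivatives of absolute value at most $\frac14$. It is therefore admissible.

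### 4.2. Formulations for logit objectives

**Proposition 2.** *The logit share is computed by a mixed-integer linear formulation with $O(nK)$ variables and constraints. The log-share, the consumer surplus and the profit are computed by exponential formulations of the same size.*

It is enough to treat one type. Recall that the product of a binary variable and a bounded variable can be linearized exactly with four inequalities.

For the share, take $x\in[0,1]$ and impose

$$y_0=e^{\beta_0}(1-x),\qquad y_i=y_{i-1}+(e^{\beta_i}-1)\,a_iy_{i-1}\quad(i=1,\dots,n),\qquad x=y_n.$$

These equations force $x=e^{u}(1-x)$, that is, $x=\sigma(u)$. This is the probability chain device of O'Hanley et al. (2013). It works because $e^u$ factors over the attributes.

The other three cases follow Akchen and Mišić (2021). The log-share is concave, and its hypograph is representable with two exponential cones. For the remaining two, take $x\in[0,1]$ and linearize $w=xu$. The surplus is the maximum over $x$ of $w-x\log x-(1-x)\log(1-x)$. The profit is the maximum of $w-x\log(x/(1-x))$, as one sees by substituting $x=\sigma(u-p)$. These expressions take two exponential cones and one, respectively.

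## 5. Conclusions

A transcendental cone can shorten the exact description of a polytope exponentially, compared with all algebraic constraints and integer variables together. In product design, the exponential cone can be removed from formulations of the logit share. For generic parameters, it cannot be removed at polynomial cost from three closely related logit objectives, and it is not enough for the probit share.

These results are about exact values. They do not give running time lower bounds. They do not rule out small approximate formulations, or formulations that only preserve the ranking of products.

Two questions remain open. The first is whether the exponential cone can beat semidefinite lifts superpolynomially on rational polytopes of polynomial bit length. The second is whether Theorem 3(b) extends to the logit model with normally distributed partworths.

# Electronic Companion

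## EC.1. Omitted proofs

### EC.1.1. Proof of Proposition 1

Let $R$ be the projection of S. It is convex because the perspective of $h$ is convex. Taking $s=r=0$ shows that $R$ contains $\pm\mathbf e_i$. Taking $\mathbf y=\bar{\mathbf y}=0$, $s=1/(n-\frac12+h(\mathbf v))$, $\mathbf z=s\mathbf v$ and $r=s\,h(\mathbf v)$ gives the other generating points. So $P_h\subseteq R$.

For the converse, let $\gamma$ be the gauge of $P_h$. It is sublinear, and it satisfies $\gamma(\mathbf y)\le\|\mathbf y\|_1$ and $\gamma(\mathbf v)\le n-\frac12+h(\mathbf v)$ for sign vectors $\mathbf v$. We claim that

$$\gamma(\mathbf x)\le n-\tfrac12+h(\mathbf x)\qquad\text{for all }\mathbf x\in[-1,1]^n.\tag{2}$$

Choose a sign vector $\mathbf v$ with $v_ix_i=|x_i|$ for all $i$, and put $\delta=\|\mathbf v-\mathbf x\|_1=n-\|\mathbf x\|_1$.

If $\delta\ge\frac12$, then $\gamma(\mathbf x)\le n-\delta$, and (2) follows.

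Suppose that $\delta<\frac12$. Since $|x_i|\ge1-\delta$ for every $i$,

$$\|\mathbf x-(1-\delta)\mathbf v\|_1=n-\delta-n(1-\delta)=(n-1)\delta.$$

Therefore

$$\gamma(\mathbf x)\le(1-\delta)\big(n-\tfrac12+h(\mathbf v)\big)+(n-1)\delta=n-\tfrac12+h(\mathbf v)-\delta\big(\tfrac12+h(\mathbf v)\big).$$

This proves (2), because $h(\mathbf v)\ge0$ and $h(\mathbf v)-\delta/2\le h(\mathbf x)$.

By (2), every solution of S satisfies

$$\gamma(\mathbf y+\mathbf z)\le\|\mathbf y\|_1+(n-\tfrac12)s+s\,h(\mathbf z/s)\le1.$$

Hence $R\subseteq P_h$. $\square$

### EC.1.2. Proof of Theorem 1

We use two lemmas. From now on, $\Gamma$ is the set of irrational coefficients of the formulation under discussion.

**Lemma EC.1.** *Let $h:\{-1,1\}^n\to[0,\frac12)$. If an algebraic formulation describes $P_h$, then $|\Gamma|$ is at least the transcendence degree over $\mathbb Q$ of the numbers $h(\mathbf v)$.*

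*Proof.* Fix $\mathbf v$, take a feasible solution that attains (1), and fix the integer variables at their values in this solution. By the Tarski–Seidenberg theorem, the values of $\mathbf v^\top\mathbf x$ that remain attainable form a subset of $\mathbb R$ that is semialgebraic over $\mathbb Q(\Gamma)$. The maximum of this set is a boundary point, so it is a root of a nonzero polynomial over $\mathbb Q(\Gamma)$. By (1), $h(\mathbf v)$ is algebraic over $\mathbb Q(\Gamma)$. $\square$

**Lemma EC.2.** *Let $\tilde g$ be holomorphic on $|t|<\rho$ and not algebraic over $\mathbb C(t)$. Let*

$$U=\{(\zeta,\varepsilon)\in\mathbb C^2:|\varepsilon|<\rho|\zeta-j|\text{ for }j=0,\dots,N-1\},\qquad G_j=\tilde g\Big(\frac{\varepsilon}{\zeta-j}\Big).$$

*Then the functions $\varepsilon,G_0,\dots,G_{N-1}$ on $U$ are algebraically independent over $\mathbb C$.*

*Proof.* The open set $U$ is connected, as one sees by shrinking $\varepsilon$ to zero. Suppose that $H(\varepsilon,G_0,\dots,G_k)\equiv0$ for a nonzero polynomial $H$, with $k$ minimal. Write this relation as

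$$\sum_m H_m(\varepsilon,G_0,\dots,G_{k-1})\,G_k^m\equiv0.$$

Substitute $\zeta=k+\varepsilon w$ with $|w|>1/\rho$. For small $\varepsilon\ne0$ this gives a point of $U$, at which $G_k=\tilde g(1/w)$.

For $j<k$, the function $G_j=\tilde g\big(\varepsilon/(k-j+\varepsilon w)\big)$ is holomorphic in the pair $(\varepsilon,\varepsilon w)$ near the origin. Hence, when $|\varepsilon|$ and $|\varepsilon w|$ are small,

$$H_m(\varepsilon,G_0,\dots,G_{k-1})=\sum_{l\ge0}P_{m,l}(w)\,\varepsilon^l,$$

where each $P_{m,l}$ is a polynomial. Comparing powers of $\varepsilon$ gives

$$\sum_mP_{m,l}(w)\,\tilde g(1/w)^m=0\qquad\text{for every }l\text{ and all }|w|>1/\rho.$$

Since $\tilde g$ is not algebraic, every $P_{m,l}$ is zero. Each $H_m(\varepsilon,G_0,\dots,G_{k-1})$ therefore vanishes on a nonempty open subset of $U$, and so on all of $U$. By the minimality of $k$, every $H_m$ is the zero polynomial. This contradicts $H\ne0$. $\square$

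Apply Lemma EC.2 to $\tilde g(t)=g(t)/t$, shrinking $\rho$ and $\varepsilon_0$ if necessary. For the function $h$ of Section 4.1, the values $h(\mathbf v)$ are $\frac14+\varepsilon G_j$ for $j=0,\dots,N-1$. By the lemma, these are algebraically independent analytic functions of $(\zeta,\varepsilon)\in(N,N+1)\times(0,\varepsilon_0)$.

Each nonzero rational polynomial in these functions vanishes only on a null set, and there are countably many such polynomials. So for almost every $(\zeta,\varepsilon)$, the $2^n$ numbers $h(\mathbf v)$ are algebraically independent over $\mathbb Q$. Take $P=P_h$ for such a pair. Proposition 1 gives (a), and Lemma EC.1 gives (b). $\square$

### EC.1.3. Proof of Theorem 2

In both parts, the formulation is given by Proposition 1 and Section 4.1.

**Part (a).** The values $h(\mathbf v)$ are $\exp(-\sqrt{j/N})$ for $j=N,\dots,2N-1$. This range contains $\Omega(N)$ squarefree integers, and their square roots are linearly independent over $\mathbb Q$. The Lindemann–Weierstrass theorem states that the exponentials of $\mathbb Q$-linearly independent algebraic numbers are algebraically independent. Lemma EC.1 now gives the bound.

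**Part (b).** Let $\Pi$ be the set of primes between $N$ and $2N$, so that $|\Pi|=\Omega(N/n)$. For $p\in\Pi$, let $\mathbf v_p$ be the sign vector with $N+\ell(\mathbf v_p)=p$. Call an order $r$ *small* if $2m(m+1)<|\Pi|$, where $m=r(r+1)/2$.

Let $Z\subseteq\mathbb R^\Pi$ consist of the vectors $(h(\mathbf v_p))_{p\in\Pi}$, taken over all $h:\{-1,1\}^n\to[0,\frac12)$ for which $P_h$ has a matrix lift of small order. Only finitely many cones are involved, so $Z$ is semialgebraic by the Tarski–Seidenberg theorem.

By Lemma EC.1, no point of $Z$ has algebraically independent coordinates. Points with such coordinates are dense, so $Z$ has empty interior. Hence some nonzero polynomial $H=\sum_\mu c_\mu X^\mu$ vanishes on $Z$.

For our choice of $h$, we have $h(\mathbf v_p)=(p/(4N))^\alpha$. The value of $H$ at this vector is

$$\sum_\mu c_\mu B_\mu^{\alpha},\qquad\text{where }B_\mu=\prod_{p\in\Pi}\big(p/(4N)\big)^{\mu_p}.$$

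The primes in $\Pi$ are odd, so the positive numbers $B_\mu$ are distinct. For all large $\alpha$, the term with the largest $B_\mu$ dominates and the sum is nonzero. For such an integer $\alpha$, the polytope $P_h$ has rational vertices and no matrix lift of small order. $\square$

### EC.1.4. Proof of Theorems 3 and 4

A *derivation* is an additive map $\partial:\mathbb R\to\mathbb R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. It need not be continuous. Its kernel is a subfield, and $\partial$ vanishes on every real number algebraic over that subfield. We apply $\partial$ to vectors coordinatewise. We say that $\partial$ *respects* a differentiable function $h$ if $\partial h(x)=h'(x)\,\partial x$ throughout the domain of $h$.

The proof has five steps. Step 1 shows that suitable derivations vanish on optimal values. Step 2 restates this in terms of differential forms. Steps 3 and 4 bound the dimension spanned by the relevant forms, and Step 5 concludes.

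**Step 1: derivations and optimal values.**

**Lemma EC.3.** *Let $X$ be semialgebraic over $F=\ker\partial$, and let $\mathbf x\in X$. There is a smooth curve $\mathbf x(\tau)\in X$, defined for $\tau$ near $0$, with $\mathbf x(0)=\mathbf x$ and $\mathbf x'(0)=\partial\mathbf x$.*

*Proof.* Choose a maximal set $\mathbf x_B$ of coordinates that is algebraically independent over $F$. Each other coordinate $x_i$ is a simple root of a polynomial $H_i(\mathbf x_B,\cdot)$, where $H_i$ has coefficients in $F$. Within a small rational box, the implicit function theorem gives a smooth map $\chi$, semialgebraic over $F$, that solves the equations $H_i=0$ and has $\chi(\mathbf x_B)=\mathbf x$.

The set $\{\mathbf w:\chi(\mathbf w)\in X\}$ is semialgebraic over $F$ and contains $\mathbf x_B$. No nonzero polynomial over $F$ vanishes at $\mathbf x_B$, so the set contains a neighborhood of $\mathbf x_B$. Applying $\partial$ to the equations $H_i=0$ gives $\partial\mathbf x=\chi'(\mathbf x_B)\,\partial\mathbf x_B$. Take $\mathbf x(\tau)=\chi(\mathbf x_B+\tau\,\partial\mathbf x_B)$. $\square$

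**Lemma EC.4.** *Suppose that an exponential formulation has an attained maximum $t$. Let $\partial$ vanish on all its coefficients. Assume that $\partial$ respects $x^\alpha$ on $x>0$ for each power cone $\mathcal K_\alpha$ used, and respects $e^x$ if $\mathcal K_{\exp}$ is used. Then $\partial t=0$.*

*Proof.* Fix the integer variables at optimal values, and introduce separate variables for the arguments of the power and exponential cones. Up to a constant in $\ker\partial$, the problem becomes

$$\max\{\mathbf c^\top\mathbf z:\mathbf z\in S\cap E\},\qquad E=\mathbb R^{m}\times\mathcal K_1\times\dots\times\mathcal K_p.$$

Here $\partial\mathbf c=0$, the set $S$ is convex and semialgebraic over $\ker\partial$, and each $\mathcal K_j$ is a power or exponential cone. Let $\mathbf z$ be an optimal solution, with block $\mathbf z_j\in\mathcal K_j$. We use induction on $p$.

Suppose that some $\mathbf z_j$ lies in a convex subset of $\mathcal K_j$ that is semialgebraic over $\ker\partial$. We can then replace $\mathcal K_j$ by that subset and merge it into $S$. This lowers $p$ and keeps $\mathbf z$ optimal. The reduction applies when $\mathbf z_j$ is an interior point, using a rational box. It also applies on the face $s=0$ of $\mathcal K_{\exp}$ and on the section $t=0$ of a power cone.

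We may therefore assume that, for every $j$,

$$\mathbf z_j=s_j\,(h(\theta_j),\,1,\,\theta_j),\qquad s_j>0,$$

where $h(\theta)=e^\theta$, or $h(\theta)=|\theta|^\alpha$ with $\theta_j\ne0$, according to the cone. In either case $h''(\theta_j)>0$, and $\partial$ respects $h$ and $h'$ at $\theta_j$. An outer normal $\mathbf y$ to $E$ at $\mathbf z$ is zero on $\mathbb R^m$ and has blocks

$$\mathbf y_j=\nu_j\,\big(-1,\ h(\theta_j)-\theta_jh'(\theta_j),\ h'(\theta_j)\big),\qquad\nu_j\ge0.$$

Omitting the argument $\theta_j$, we have

$$\partial\mathbf z_j=\partial s_j\,(h,1,\theta_j)+s_j\,\partial\theta_j\,(h',0,1),$$

$$\partial\mathbf y_j=\partial\nu_j\,(-1,\,h-\theta_jh',\,h')+\nu_jh''\,\partial\theta_j\,(0,-\theta_j,1).$$

Multiplying out gives

$$\mathbf y^\top\partial\mathbf z=0,\qquad(\partial\mathbf y)^\top\partial\mathbf z=\sum_js_j\,\nu_j\,h''(\theta_j)\,(\partial\theta_j)^2.\tag{3}$$

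*Case 1: the relative interiors of $S$ and $E$ meet.* This includes the case $p=0$. The normal cone of the intersection is then the sum of the two normal cones (Rockafellar 1970, Corollary 23.8.1). So $\mathbf c=\mathbf y^S+\mathbf y$, where $\mathbf y^S$ and $\mathbf y$ are outer normals at $\mathbf z$ to $S$ and $E$. Along the curve in $S$ given by Lemma EC.3, the function $(\mathbf y^S)^\top\mathbf z(\tau)$ is maximal at $\tau=0$. Thus $(\mathbf y^S)^\top\partial\mathbf z=0$. With (3), this gives $\partial t=\mathbf c^\top\partial\mathbf z=0$.

*Case 2: the relative interiors are disjoint.* A separating hyperplane gives $\mathbf y\ne0$ such that $\mathbf y$ is an outer normal to $E$ and $-\mathbf y$ is an outer normal to $S$, both at $\mathbf z$. The pairs consisting of a point of $S$ and an outer normal at that point form a set semialgebraic over $\ker\partial$. Lemma EC.3 gives a curve $(\mathbf z(\tau),\mathbf w(\tau))$ in this set through $(\mathbf z,-\mathbf y)$, with velocity $(\partial\mathbf z,-\partial\mathbf y)$.

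Since $S$ is convex, $(\mathbf w(\tau)-\mathbf w(0))^\top(\mathbf z(\tau)-\mathbf z(0))\ge0$. Dividing by $\tau^2$ and letting $\tau\to0$ gives $(\partial\mathbf y)^\top\partial\mathbf z\le0$. Some $\nu_j$ is positive, and (3) forces $\partial\theta_j=0$ for that $j$. Then $\partial h(\theta_j)=0$ as well. The ray through $\mathbf z_j$ is therefore semialgebraic over $\ker\partial$, and the reduction above lowers $p$. $\square$

**Step 2: treating the intercept as a variable.**

Fix distinct real numbers $c_1,\dots,c_N$ and finitely many further real parameters. Consider the structure $(\mathbb R,+,\cdot,<,\exp,\Phi)$ with constants for these numbers and for $\pi$. Below, "definable" means definable in this structure with no other parameters. The real field expanded by total Pfaffian functions is o-minimal (Wilkie 1999), and $\exp$ and $\Phi$ are Pfaffian. So our structure is o-minimal.

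Only countably many real numbers are definable. Let $b$ be any other real number. There is a derivation $D$ with $Db=1$ that vanishes on the definable numbers and respects all definable $C^1$ functions.

We recall the standard construction (see Fornasiero and Kaplan 2021). Extend $b$ to a basis of $\mathbb R$ for definable closure. Every real number has the form $x=G(b,\boldsymbol\tau)$, where $G$ is definable and $\boldsymbol\tau$ is a tuple of other basis elements. By $C^1$ cell decomposition (van den Dries 1998), every definable set containing $(b,\boldsymbol\tau)$ is a neighborhood of it, and $G$ is $C^1$ there. Let $Dx$ be the partial derivative of $G$ in its first argument. Two representations of $x$ agree on a neighborhood, so $D$ is well defined. The chain rule gives the stated properties.

Let $C=\ker D$, and let $\Omega$ be the real vector space of Kähler differentials of $\mathbb R$ over $C$. We use the following standard facts (see Rosenlicht 1976).

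- The linear functionals on $\Omega$ are the maps $dx\mapsto\partial x$, where $\partial$ is a derivation vanishing on $C$.
- The dimension of $\mathrm{span}(dx_1,\dots,dx_k)$ equals the transcendence degree of $C(x_1,\dots,x_k)$ over $C$.
- There are additive maps $\mathcal L:\Omega\to\Omega$ and $d:\Omega\to\Lambda^2\Omega$ with $\mathcal L(x\,dy)=Dx\,dy+x\,d(Dy)$ and $d(x\,dy)=dx\wedge dy$.
- If $\gamma_1,\dots,\gamma_k\in C$ are linearly independent over $\mathbb Q$ and $\sum_i\gamma_i\,dx_i/x_i+dy=0$, then every $x_i$ is algebraic over $C$ (Rosenlicht 1976, Proposition 4).

For $y\in\mathbb R$, define

$$\omega(y)=e^{-y}\,d(e^y)-dy,\qquad W=\mathrm{span}\{\omega(y):y\in\mathbb R\}.$$

The map $\omega$ is $\mathbb Q$-linear and vanishes on $C$. Direct calculation gives $\mathcal L\omega(y)=0$ and $d\omega(y)=0$. The next lemma is due to Ax (1971).

**Lemma EC.5.** *If $y_1,\dots,y_m$ are $\mathbb Q$-linearly independent modulo $C$, then $\omega(y_1),\dots,\omega(y_m)$ are linearly independent over $\mathbb R$.*

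*Proof.* Take a relation $\sum_i\kappa_i\,\omega(y_i)=0$ with minimal support and with one coefficient equal to $1$. Applying $\mathcal L$ gives the shorter relation $\sum_iD\kappa_i\,\omega(y_i)=0$. So all $\kappa_i$ lie in $C$.

Write $\kappa_i=\sum_kn_{ik}\gamma_k$, where the $n_{ik}$ are integers and the $\gamma_k\in C$ are $\mathbb Q$-linearly independent. Put $Y_k=\sum_in_{ik}y_i$. The relation becomes

$$\sum_k\gamma_k\,e^{-Y_k}d(e^{Y_k})-d\Big(\sum_i\kappa_iy_i\Big)=0.$$

Each $e^{Y_k}$ is then algebraic over $C$, so $DY_k=0$. Hence all $n_{ik}$ vanish, which is a contradiction. $\square$

Now let $t$ be an attained maximum of a formulation whose irrational coefficients lie in $\Gamma$. Let $\alpha_1,\dots,\alpha_p$ be its distinct irrational exponents, so that $p\le|\Gamma|$. Put

$$W_0=\mathrm{span}\{\omega(\alpha_ky)-\alpha_k\,\omega(y):y\in\mathbb R,\ k=1,\dots,p\}\subseteq W.$$

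A derivation that vanishes on $C$ and on $W$ respects $e^x$. One that vanishes on $C$, on $\Gamma$ and on $W_0$ respects each $x^{\alpha_k}$. Every derivation respects rational powers. Lemma EC.4 and linear duality therefore give

$$dt\in\mathrm{span}(d\Gamma)+W_0\qquad\text{for a power formulation},\tag{4}$$

$$dt\in\mathrm{span}(d\Gamma)+W\qquad\text{for an exponential formulation}.\tag{5}$$

**Step 3: the logit objectives.**

**Lemma EC.6.** *Let $\psi$ be the log-share, the consumer surplus or the profit, and put $\psi_j=\psi(b+c_j)$. For all but countably many $b$, the following holds for every power formulation. If $d\psi_j\in\mathrm{span}(d\Gamma)+W_0$ for all $j$, then $|\Gamma|\ge N/2-1$.*

*Proof.* In all three cases, $\psi$ is analytic and definable. Its derivative is $1-\sigma$, $\sigma$ or $\psi/(1+\psi)$, so $\psi''$ is integrable with integral $\pm1$.

Suppose that $\sum_jr_j\,\psi'(\cdot+c_j)$ vanishes identically. Differentiating and taking Fourier transforms shows that $\sum_jr_je^{\mathrm ic_j\xi}=0$ for $\xi$ near $0$. So all $r_j$ are zero. For each nonzero rational vector $(r_j)$, this function therefore has only countably many zeros. Exclude all such zeros as values of $b$.

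Since $D\psi_j=\psi'(b+c_j)$, the $\psi_j$ are now $\mathbb Q$-linearly independent modulo $C$. By Lemma EC.5, the $N$ forms $\omega(\psi_j)$ are linearly independent.

In each case $e^{\psi_j}$ belongs to $C(e^b,\psi_j)$. Hence

$$\omega(\psi_j)\in\mathrm{span}\big(d(e^b),\,d\psi_j\big).\tag{6}$$

It follows that the $\psi_j$ have transcendence degree at least $N-1$ over $C$. Let $F=C(\alpha_1,\dots,\alpha_p)$. At least $N-1-p$ of the $\psi_j$ are algebraically independent over $F$. In particular, these are $F$-linearly independent modulo $F$.

By Lemma EC.5, $\omega$ sends a $\mathbb Q$-basis of $\mathbb R/C$ to a basis of $W$. So there is an $\mathbb R$-linear map

$$W\to(\mathbb R/F)\otimes_F\mathbb R,\qquad\omega(y)\mapsto(y+F)\otimes1.$$

This map vanishes on $W_0$. Thus at least $N-1-p$ of the forms $\omega(\psi_j)$ are independent modulo $W_0$. By (6) and the hypothesis, all of them lie in $\mathrm{span}(d\Gamma,\,d(e^b))+W_0$. Therefore $N-1-p\le|\Gamma|+1$. The result follows because $p\le|\Gamma|$. $\square$

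**Step 4: the probit share.**

**Lemma EC.7.** *Put $\Phi_j=\Phi(b+c_j)$. The forms $d\Phi_1,\dots,d\Phi_N$ are linearly independent modulo $W$.*

*Proof.* Let

$$q_j=-\tfrac12(b+c_j)^2-\tfrac12\log2\pi,\qquad E_j=e^{q_j}=D\Phi_j,\qquad\eta_j=d\Phi_j-E_j\,db.$$

From $dE_j=E_j\big(\omega(q_j)-(b+c_j)\,db\big)$, we obtain

$$\mathcal L\eta_j=E_j\,\omega(q_j),\qquad d\eta_j=E_j\,db\wedge\omega(q_j).\tag{7}$$

If $\sum_j\kappa_j\,d\Phi_j\in W$, then pairing with $D$ gives $\sum_j\kappa_jE_j=0$, and so $\sum_j\kappa_j\eta_j\in W$. It is therefore enough to show that the $\eta_j$ are independent modulo $W$.

Suppose not, and let $J$ be a minimal dependent set. The dependence on $J$ is unique up to scaling. Write it as

$$\sum_{j\in J}\kappa_j\eta_j=\sum_i\mu_i\,\omega(y_i),\tag{8}$$

where all $\kappa_j$ are nonzero and one equals $1$. Choose the $y_i$ to be $\mathbb Q$-linearly independent modulo $C$, and include enough of them that $q_j\equiv\sum_im_{ji}y_i$ modulo $C$, with rational $m_{ji}$, for all $j\in J$.

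Applying $\mathcal L$ to (8) gives

$$\sum_jD\kappa_j\,\eta_j+\sum_j\kappa_jE_j\,\omega(q_j)=\sum_iD\mu_i\,\omega(y_i).$$

By minimality, $D\kappa_j=0$ for all $j$. Lemma EC.5 then gives $D\mu_i=\sum_j\kappa_jm_{ji}E_j$. So $\mu_i-\sum_j\kappa_jm_{ji}\Phi_j$ lies in $C$, and $d\mu_i=\sum_j\kappa_jm_{ji}\,d\Phi_j$.

Next apply $d$ to (8). By (7),

$$\sum_j\kappa_jE_j\,db\wedge\omega(q_j)=\sum_j\kappa_j\,d\Phi_j\wedge\omega(q_j).$$

Equivalently,

$$\sum_j\kappa_j\,\eta_j\wedge\omega(q_j)=\sum_i\Big(\sum_j\kappa_jm_{ji}\eta_j\Big)\wedge\omega(y_i)=0.\tag{9}$$

The forms $\omega(y_i)$ are independent. By Cartan's lemma, each form $\sum_j\kappa_jm_{ji}\eta_j$ therefore lies in their span. Since the dependence on $J$ is unique, $m_{ji}$ does not depend on $j\in J$. Thus the $q_j$ with $j\in J$ are all congruent modulo $C$. But $D(q_j-q_k)=c_k-c_j$ is nonzero for $j\neq k$. So $J$ has a single element $j$.

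Equation (9) now reads $\eta_j\wedge\omega(q_j)=0$. Since $q_j\notin C$, we have $\omega(q_j)\ne0$, and so $\eta_j=\mu\,\omega(q_j)$ for some real $\mu$. Applying $\mathcal L$ gives $D\mu=E_j$, and hence $d\mu=d\Phi_j$. The ratio $R=\mu/E_j$ then satisfies

$$dR=\frac{\mu\,\omega(q_j)+E_j\,db}{E_j}-R\big(\omega(q_j)-(b+c_j)\,db\big)=\big(1+(b+c_j)R\big)\,db.$$

So $R$ is algebraic over $C(b)$, and $DR=1+(b+c_j)R$.

The number $b$ is transcendental over $C$, and $D$ acts on $C(b)$ as $d/db$. This derivation extends uniquely to an algebraic closure, so every conjugate of $R$ satisfies the same equation. The average of the conjugates is a rational function $R_0\in C(b)$ with

$$R_0'-(b+c_j)R_0=1.$$

The function $R_0$ has no pole, because $R_0'$ would have a pole of higher order. So $R_0$ is a polynomial. The left side is then either zero or of degree at least one, which is a contradiction. $\square$

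**Step 5: conclusion.**

For Theorem 3, let $b=\beta_{1,0}$, and let $c_1,\dots,c_N$ be the distinct values of $\sum_i\beta_{1,i}a_i$. Include the weights and all other utility parameters among the constants of Step 2. The terms of $f_\psi(\mathbf a)$ that belong to types $k\ge2$ then lie in $C$. Hence

$$df_\psi(\mathbf a)=\lambda_1\,d\psi(b+c_j)\qquad\text{whenever }\textstyle\sum_i\beta_{1,i}a_i=c_j.$$

Each $f_\psi(\mathbf a)$ is an attained maximum of the formulation after rational equations are added to fix $\mathbf a$. Part (a) follows from (4) and Lemma EC.6. Part (b) follows from (5) and Lemma EC.7.

For Theorem 4, let $N=2^n$ and $c_j=(j-1)/N$. Choose $b\in[-4,-3]$ outside the countable exceptional set. Let $Q$ and $Q'$ be the polytopes $P_h$ with $h=\psi(b+\ell/N)$, where $\psi$ is the consumer surplus and $\Phi$, respectively. Section 4.1 gives their small formulations.

For any formulation describing $P_h$, the value in (1) is an attained maximum of a rational objective. Its differential is a nonzero multiple of $dh(\mathbf v)$, and the numbers $h(\mathbf v)$ are exactly the $\psi(b+c_j)$. Part (a) again follows from (4) and Lemma EC.6, and part (b) from (5) and Lemma EC.7. $\square$
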